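# Frequency Estimation in the Single-Message Shuffle Model With an Adaptive Restricted Response Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-message shuffle model of differential privacy, each of $n$ users sends one anonymous message about a category in $\{1,\dots,K\}$. Without interaction, the best worst-case error for the category counts is $\tilde\Theta(\min\{n^{1/4},\sqrt K\})$. We determine the best error when the users respond in $R$ successive batches and the randomizer may be updated between batches. Every user still sends only one message. Our protocol uses earlier responses to select a subset of frequent categories, restricts honest responses accordingly, and lets every category supply a bounded share of the noise that protects the others.

Up to polylogarithmic factors, we show that the optimal error is (i) $\min\{n^{1/(3R+1)},\sqrt K\}$ if batch membership is public, and (ii) $\min\{n,K^2\}^{1/(3\cdot 2^R-2)}$ if it is hidden. For large $K$, a second round therefore improves $n^{1/4}$ to $n^{1/7}$ or $n^{1/10}$. With hidden membership, $\log_2\log_2 n$ rounds nearly attain the accuracy of a trusted curator, and asymptotically that many rounds are needed.

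**Keywords:** Differential privacy, shuffle model, frequency estimation, adaptive randomized response, round complexity

## 1 Introduction

Counting how many individuals belong to each category is one of the most common uses of personal data. Examples include the words typed on a keyboard and the pages visited in a browser. Suppose user $i$ holds $x_i\in[K]:=\{1,\dots,K\}$. An untrusted analyzer wants the counts $f_k:=|\{i:x_i=k\}|$, and everything it sees must be private in the following sense.

**Definition 1 (Differential privacy).** A randomized map $\mathcal M$ on $[K]^n$ is $(\epsilon,\delta)$-DP if, for all datasets $x,x'$ that differ in one entry and all events $F$,
$$\mathbb P(\mathcal M(x)\in F)\le e^{\epsilon}\,\mathbb P(\mathcal M(x')\in F)+\delta .$$

A trusted curator can release all counts with logarithmic error, whereas local differential privacy (LDP) forces an error of order $\sqrt n$. The shuffle model lies between the two. Users randomize their own data, and the analyzer receives the messages without the senders' names. Ghazi et al. (2021a) proved that the optimal error with one message per user is $\tilde\Theta(\min\{n^{1/4},\sqrt K\})$.

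That bound concerns a single round, but data are often collected in batches. Cheu (2021) describes two ways of adding sequential interaction to the shuffle model and asks what the limits of such protocols are. In one, the analyzer queries disjoint batches of known users. In the other, the users respond in a hidden random order. We answer the question for single-message frequency estimation, under both definitions and for every number of rounds.

Our starting point is an idea that Aydın and Yıldırım (2024) developed for LDP: use past privatized responses to select a subset of categories that predicts the next user's data, and restrict the randomized response to that subset. We show that, after shuffling, this idea changes the exponent of the worst-case error.

**Contribution:** We present AdRes-Shuffle, a protocol based on Adaptive Restricted responses. There are three contributions.

- **A new response mechanism.** A user sends either an honest response or a decoy. The decoy probability is inversely proportional to the estimated frequency of the user's category. Frequent categories then lose few of their members, and rare categories are hidden among many decoys.

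- **Privacy and accuracy.** The protocol is DP on every dataset and attains the two rates in the abstract. With a hidden order and $\lceil\log_2\log_2 n\rceil$ rounds, its error is $O(\epsilon^{-1}(\log\log n)^{3/2}\log(nK/\delta))$.

- **Matching lower bounds.** No $R$-round protocol improves on either rate by more than a factor $O(R^{3/2})$. This holds with unbounded message length, public randomness and adaptively chosen batch sizes. The case $R=1$ gives a short proof of the $n^{1/4}$ bound for the root mean squared error.

**Outline:** Section 2 reviews earlier work, and Section 3 defines the two models. Section 4 constructs the mechanism and its adaptation rule. Section 5 states the main results, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Literature

The formal study of the shuffle model began with Cheu et al. (2019) and Erlingsson et al. (2019). Balle et al. (2019) introduced the privacy blanket, the data-independent part of the other users' responses in which a given user hides. Our decoys form such a blanket, but its size depends on the dataset and must be learned. In this respect our argument resembles the propose-test-release method of Dwork and Lei (2009).

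The closest result is the one-round bound of Ghazi et al. (2021a). The known ways around it use additional messages. Polylogarithmic error is possible with polylogarithmically many messages per user (Ghazi et al., 2021a), with two (Cheu and Zhilyaev, 2022), and with $1+o(1)$ on average (Luo et al., 2022). Beimel et al. (2020) obtain general secure computation when users send many messages in each of two rounds. In the present paper, no user ever sends a second message.

Sequential shuffle protocols on disjoint batches have been used for bandits (Tenenbaum et al., 2021) and convex optimization (Cheu et al., 2022). For a hidden order, the amplification theorems of Erlingsson et al. (2019) and Feldman et al. (2021) allow adaptively chosen randomizers. They require the local privacy parameter of each randomizer to be below $\ln n$, which ours need not satisfy (Remark 2).

The restriction to an adaptively selected subset, with a separate treatment of its complement, is taken from the RRRR mechanism of Aydın and Yıldırım (2024). Ghazi et al. (2021b) used a related top-$k$ restriction for label privacy, and Chen et al. (2021) used a two-stage allocation under communication constraints. Aydın and Yıldırım select the subset from a posterior sample and keep every response $\epsilon$-LDP. We select it by thresholding an estimate, and the guarantee applies to the shuffled transcript as a whole. Outside the subset we use a unary encoding, as in RAPPOR (Erlingsson et al., 2014).

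Our lower bound borrows two ideas. The first is the union bound by which Cheu et al. (2019) deduce a weak local guarantee from shuffle privacy. The second, due to Ghazi et al. (2021a), is that the accuracy of a protocol can be used to limit the information in its messages. Geometric and doubly exponential batch schedules are familiar from batched bandits (Perchet et al., 2016).

## 3 Problem definition and general framework

Let $K\ge2$, and fix an arbitrary dataset $x\in[K]^n$. In an *$R$-round single-message protocol*, the analyzer first draws a random seed. In round $r$, it uses the seed and the earlier messages to choose a batch size $n_r\ge0$ and a randomizer $g_r(y|x)$ with a countable output set. A batch of $n_r$ users who have not yet responded apply $g_r$ independently, and the analyzer receives the multiset of their messages. As in the standard one-round model, all users in a batch apply the same randomizer. The batch is formed in one of two ways.

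- **Model P (public batches).** The analyzer names the members of the batch.
- **Model A (anonymous batches).** The users are put in a uniformly random order that the analyzer does not see, and the batch consists of the next $n_r$ users.

The *view* consists of the seed and the $R$ multisets. The protocol is $(\epsilon,\delta)$-DP if its view is. The estimate $\hat f$ is a function of the view, and the error of the protocol is
$$\mathcal E:=\max_{x\in[K]^n}\big(\mathbb E\|\hat f-f\|_\infty^2\big)^{1/2}.$$
The rate that we will establish is
$$\tau:=\begin{cases}\min\{n^{1/(3R+1)},K^{1/2}\}&\text{in model P},\\[2pt] \min\{n,K^2\}^{1/(3\cdot2^R-2)}&\text{in model A}.\end{cases}\tag{1}$$

Let $m_{r,k}$ be the number of users in batch $r$ who hold $k$, and write $m_r(A):=\sum_{k\in A}m_{r,k}$. Algorithm 1 outlines the protocol.

> **Algorithm 1: AdRes-Shuffle**
>
> Put the users in a uniformly random order, public in model P and hidden in model A. Split them into batches of sizes $n_1,\dots,n_R$.
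>
> For $r=1,\dots,R$:
>
> **Step 1.** Select a subset $S$ and parameters $q,\rho$, using $\hat m_{r-1}$ if $r\ge2$.
>
> **Step 2.** Each user in batch $r$ sends one response generated by Algorithm 2.
>
> **Step 3.** Compute an estimate $\hat m_r$ of $m_r$ from the shuffled responses.
>
> Return $\hat f=\sum_r\hat m_r$, with each coordinate clipped to $[0,n]$.

## 4 Constructing the restricted response mechanism

### 4.1 The restricted decoy response (RDR) mechanism

RDR has three parameters: a subset $S\subseteq[K]$, decoy probabilities $q=(q_1,\dots,q_K)$, and a rate $\rho>0$. They are *admissible* if $q_k\le1/2$ for all $k$ and $\rho(|S|+2)\le1/2$.

We add two symbols, $\circ$ and $\bullet$, that no user holds. A response is a subset of $[K]\cup\{\circ,\bullet\}$. The *decoy distribution* $\nu$ is the following mixture.

- For each $k\in S\cup\{\circ\}$, with probability $\rho$, return $\{k\}$.
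- With probability $1/2$, return a random subset of $S^c\cup\{\bullet\}$ that contains each element independently with probability $2\rho$.
- With the remaining probability, return the empty set.

Every symbol therefore belongs to a decoy with probability exactly $\rho$.

> **Algorithm 2: RDR**
>
> **Input:** admissible $(S,q,\rho)$ and a category $x$.
>
> With probability $q_x$, return a *decoy* $Y\sim\nu$.
>
> Otherwise, return an *honest response* $Y\sim\nu(\,\cdot\mid x\in Y)$.

If $x\in S$, the honest response is $\{x\}$. If $x\notin S$, it is a subset of $S^c\cup\{\bullet\}$ that contains $x$. The transition probabilities are
$$g(y|x)=\nu(y)\Big[q_x+(1-q_x)\frac{\mathbb I(x\in y)}{\rho}\Big].\tag{2}$$

The two extra symbols measure the background level of the responses. Let $\xi_k(y):=\mathbb I(k\in y)-\mathbb I(\circ\in y)$ for $k\in S$, and $\xi_k(y):=\mathbb I(k\in y)-\mathbb I(\bullet\in y)$ for $k\notin S$. Step 3 computes
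$$\hat m_{r,k}:=\frac{\sum_{Y\text{ in round }r}\xi_k(Y)}{(1-q_k)\,(1-2\rho\,\mathbb I(k\notin S))}.\tag{3}$$

**Proposition 1.** *Fix a batch and admissible parameters, and let $\bar D_r:=\sum_kq_km_{r,k}$ be the expected number of decoys. Then $\hat m_{r,k}$ is a sum of independent terms bounded by $4$ in absolute value, its mean is $m_{r,k}$, and*
$$\operatorname{Var}(\hat m_{r,k})\le256\,\big(q_km_{r,k}+\rho\bar D_r+\rho\,m_r(S^c)\big).$$

### 4.2 Choosing the batch sizes

Let $c_0$ be a sufficiently large absolute constant, and set
$$\ell:=\ln\frac{nK}{\delta},\qquad\lambda:=\frac{c_0R\ell}{\epsilon^2},\qquad t:=4\tau,\qquad b:=\lambda t,\qquad V:=\lambda t^2 .$$
Here $V$ is the order of the variance allowed per category and round, and $b$ will bound the error of each round.

**Assumption 1.** $0<\epsilon\le1$, $0<\delta<1$, and $\sqrt n\ge1000R\lambda$.

In model P with $K^{1/2}<n^{1/(3R+1)}$, we run the one-round protocol of model A. The two models coincide when one batch contains all users, and the rate of that protocol is $K^{1/2}$. For the upper bounds we may therefore assume that $\tau=n^{1/(3R+1)}$ in model P.

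Let $\gamma_r:=t^{-3(R-r)}$ in model P and $\gamma_r:=t^{-3(2^{R-r}-1)}$ in model A. We take
$$n_r:=\lceil\gamma_rn+8V\rceil\quad(r<R),\qquad n_R:=n-\sum_{r<R}n_r .$$
Finally, let $\omega_r:=1$ in model P and $\omega_r:=n_r/n$ in model A. This number measures how sure the analyzer can be that a given user belongs to batch $r$.

### 4.3 Subset selection for RDR

In round 1, we take $S=[K]$ if the model is A and $K^2<n$, and $S=\emptyset$ otherwise. In both cases, $q_k=V/n_1$ for all $k$ and $\rho=\omega_1/t^2$.

In round $r\ge2$, we put
$$\hat\theta_k:=\frac{\hat m_{r-1,k}}{n_{r-1}},\qquad\Delta:=\frac b{n_{r-1}}+\frac V{n_r},\qquad\bar\theta_k:=\min\{1,\max\{\hat\theta_k,4\Delta\}\},$$
and we choose
$$S:=\{k:\hat\theta_k\ge4\Delta\},\qquad q_k:=\frac V{n_r\bar\theta_k},\qquad\rho:=\frac{\omega_r}{t^2s},\tag{4}$$
where
$$s:=1+|S|+\frac1\Delta\Big(1-\sum_{k\in S}\hat\theta_k\Big)_+ .$$
Each category in $S$ supplies about $V$ decoys, and so does each amount $\Delta$ of probability mass outside $S$. Thus $Vs$ predicts the total number of decoys, and each category appears in about $\omega_r\lambda$ of them.

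**Proposition 2.** *Under Assumption 1, the following hold.*

1. *$n_r\ge8V$ for all $r$, and $\omega_rn_r\le2t^3n_{r-1}$ for $r\ge2$.*
2. *If $S=\emptyset$ in round 1, then $\omega_1n_1\le2\lambda t^4$.*
3. *For every history, the parameters of round $r$ are admissible and $q_k\ge V/n_r$ for all $k$. For $r\ge2$, we also have $4\Delta<1$.*

The exponents in (1) have a simple explanation if we ignore logarithms. A round with error $t$ can tolerate undetected categories with up to $t^4/\omega_r$ members in the batch, and it detects those with more than $t$ members. Hence $\omega_rn_r$ may be $t^3$ times as large as $n_{r-1}$.

**Remark 1.** The proofs use only pairwise independence of the elements in the random subset. That subset can be replaced by a sublevel set of a random affine hash function modulo a prime of size $\mathrm{poly}(n,K)$, after rounding $\rho$ down by a factor of at most two. Each message then has $O(\log(nK))$ bits, and only the constants change.

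## 5 Theoretical analysis

We first analyze AdRes-Shuffle and then show that its error cannot be improved substantially.

### 5.1 Privacy and accuracy

**Theorem 1.** *Under Assumption 1, in either model, the error of AdRes-Shuffle satisfies*
$$\mathcal E\le C\,\tau\,\frac{R^{3/2}\ln(nK/\delta)}{\epsilon}$$
*for an absolute constant $C$.*

**Theorem 2.** *Under Assumption 1, AdRes-Shuffle is $(\epsilon,\delta)$-DP in either model.*

The proofs are given in Appendices A.2 and A.3. The privacy proof relies on the accuracy proof, since an accurate estimate in one round ensures that there are enough decoys in the next.

**Remark 2.** Suppose $K\ge n$, half of the users hold one category, and the others hold distinct categories. With high probability, the likelihood ratios in (2) then reach the order $(n/V)^2$ in the last round. For fixed $R\ge2$ and polylogarithmic $\lambda$, this is much larger than $n$. Theorem 2 therefore does not follow from the amplification theorems cited in Section 2.

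### 5.2 Optimality

**Theorem 3.** *Let $\epsilon\le1$ and $\delta\le1/n$. In either model, every $(\epsilon,\delta)$-DP $R$-round single-message protocol satisfies*
$$\mathcal E^2+1\ge\frac{\tau^2}{10^9R^3}.$$

The proof, in Appendix A.4, uses only the mean squared error of individual counts. The bound therefore also holds for that weaker measure of error. Theorems 1–3 give the following summary.

**Corollary 1.** *Let $\epsilon\in(0,1]$ be fixed, $n^{-O(1)}\le\delta\le1/n$ and $K\le n^{O(1)}$.*

1. *For every $R$, the optimal value of $\mathcal E+1$ equals $\tau$ up to factors polylogarithmic in $n$.*
2. *If $K=n^{\Theta(1)}$, the number of rounds needed for polylogarithmic error is $\Theta(\log n/\log\log n)$ in model P and $(1+o(1))\log_2\log_2n$ in model A.*

When $K$ and $1/\delta$ are both $n^{\Theta(1)}$, a trusted curator has error $\Theta(\epsilon^{-1}\log n)$ (Vadhan, 2017, Section 7.1). With $R=\lceil\log_2\log_2n\rceil$ in model A we have $\tau\le2$, so AdRes-Shuffle is within a factor $O((\log\log n)^{3/2})$ of that error.

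**Example 1.** For $K\ge\sqrt n$, the optimal errors are as follows, up to logarithmic factors. The first column is the result of Ghazi et al. (2021a).

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Public batches | $n^{1/4}$ | $n^{1/7}$ | $n^{1/10}$ | $n^{1/13}$ |
| Anonymous batches | $n^{1/4}$ | $n^{1/10}$ | $n^{1/22}$ | $n^{1/46}$ |

**Remark 3.** In model P, the order may be published, but it must be drawn independently of the data. If the partition into batches is fixed instead, some batch has at least $n/R$ users. Fixing the data of all other users gives a one-round protocol for that batch. Theorem 3 then yields $\mathcal E+1=\Omega(\min\{(n/R)^{1/4},\sqrt K\})$.

## 6 Conclusion

We determined, up to polylogarithmic factors, the trade-off between rounds and error for frequency estimation with one shuffled message per user. Restricting responses to an adaptively selected subset overcomes the $n^{1/4}$ barrier. Hiding batch membership reduces the number of rounds needed for polylogarithmic error exponentially.

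The guarantees assume that the users and the analyzer follow the protocol, and the lower bound assumes a common randomizer within each batch. We have not optimized the constants or the logarithmic factors. It remains open whether the same rates can be attained when the analyzer may announce incorrect parameters.

## Appendix A: Proofs

### A.1 Proofs about RDR and its parameters

**Proof of Proposition 1.** Consider a user who holds $x$. There are three kinds of response.

- For a decoy, $\xi_k$ has mean zero and is nonzero with probability at most $2\rho$.
- For an honest response with $x\in S$, we have $\xi_k=\mathbb I(x=k)$.
- For an honest response with $x\notin S$, the variable $\xi_k$ has mean $(1-2\rho)\mathbb I(x=k)$. It differs from $\mathbb I(x=k)$ with probability at most $4\rho$.

This proves unbiasedness. It also gives
$$\mathbb P\big(\xi_k\ne\mathbb I(x=k)\big)\le q_k\mathbb I(x=k)+2\rho q_x+4\rho\,\mathbb I(x\notin S).$$
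Since $|\xi_k|\le1$, the variance of $\xi_k$ is at most four times this probability. The denominator in (3) is at least $1/4$. Summing over the batch completes the proof. ∎

**Proof of Proposition 2.** We have $1\le\tau\le n^{1/4}$. Hence $t\ge4$ and $RV\le16R\lambda\sqrt n\le n/62$. Also $\sum_{r<R}\gamma_r\le1/63$. It follows that
$$n_R\ge n(1-1/63-9/62)\ge n/2\ge8V .$$
Since $\gamma_R=1$, we have $8V\le n_r\le\gamma_rn+9V$ for every $r$.

In model P, $\gamma_r=t^3\gamma_{r-1}$ gives $n_r\le t^3n_{r-1}$. Moreover, $n\le t^{3R+1}$ gives $n_1\le t^4+9V\le2\lambda t^4$.

In model A,
$$\omega_rn_r=n_r^2/n\le2\gamma_r^2n+162V^2/n\le2\gamma_r^2n+3V .$$
For $r\ge2$, we have $\gamma_r^2=t^3\gamma_{r-1}$, so the right side is at most $2t^3n_{r-1}$. For $r=1$, we have
$$\gamma_1^2=\frac{t^4}{t^{3\cdot2^R-2}}\le\frac{t^4}{256\min\{n,K^2\}} .$$
If $K^2\ge n$, this gives $\omega_1n_1\le t^4+3V\le2\lambda t^4$. Parts 1 and 2 follow.

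We turn to part 3. In round 1, $q_k=V/n_1\le1/8$. If $S=\emptyset$, then $2\rho\le1/8$. If $S=[K]$, then $K<\sqrt n$ and
$$\rho\le\frac{\gamma_1}{t^2}+\frac{9\lambda}{n}\le\frac1{16K}+\frac{9}{1000\sqrt n}\le\frac1{8K},$$
so $\rho(K+2)\le1/4$.

In later rounds, $\Delta\le1/32+1/8<1/4$. Hence $4\Delta\le\bar\theta_k\le1$ and $V/n_r\le q_k\le1/4$. Finally, $s\ge1+|S|$ gives $\rho(|S|+2)\le2/t^2\le1/8$. ∎

### A.2 Proof of accuracy

In Appendices A.2 and A.3, $c$ and $C$ denote positive absolute constants that do not depend on $c_0$. We use Bernstein's inequality in the following form. A sum of independent variables, each bounded by $4$ in absolute value and with total variance at most $v$, deviates from its mean by more than $C(\sqrt{v\ell}+\ell)$ with probability at most $e^{-5\ell}$.

An event is *negligible* if its probability is at most $CRKe^{-5\ell}$. By Assumption 1, this is at most $\delta/n^2$ when $c_0$ is large.

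**Lemma 1.** *Let $\theta:=f/n$. Outside a negligible event that depends only on the order of the users, the following hold for all $r$, all $k$ and all $A\subseteq[K]$:*
$$\tfrac12n_r\theta_k-b\le m_{r,k}\le2n_r\theta_k+b,\tag{5}$$
$$\tfrac12n_r\theta(A^c)-b(1+|A|)\le m_r(A^c)\le2n_r\theta(A^c)+b(1+|A|).\tag{6}$$

*Proof.* Each count $M$ above is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). With $\mu=\mathbb EM$, this gives $\mathbb Ee^{hM}\le\exp\{\mu(e^h-1)\}$. Taking $h=\pm1$, we obtain
$$\mathbb P(M\ge2\mu+z)\le e^{-z},\qquad\mathbb P(M\le\mu/2-z)\le e^{-z}.$$
The total failure probability is at most $2Re^{-b}\big(K+(1+e^{-b})^K\big)$. This is negligible because $b\ge5\ell$. ∎

We call round $r$ *balanced* if its parameters satisfy
$$\max_kq_km_{r,k}\le7V,\qquad\rho\,m_r(S^c)\le81V,\qquad\frac{\omega_r\lambda}{500}\le\rho\bar D_r\le500\,\omega_r\lambda.\tag{7}$$

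**Lemma 2.** *Round 1 is balanced. If (5) and (6) hold and $\|\hat m_{r-1}-m_{r-1}\|_\infty\le b$, then round $r\ge2$ is balanced.*

*Proof.* In round 1, $\bar D_1=V$ and $\rho\bar D_1=\omega_1\lambda$. By Proposition 2, $\rho\,m_1(S^c)$ is either zero or at most $\omega_1n_1/t^2\le2V$.

Let $r\ge2$. The hypotheses give
$$\theta_k/2-2\Delta\le\hat\theta_k\le2\theta_k+2\Delta .$$
The first inequality and $\theta_k\le1$ imply $\theta_k\le3\bar\theta_k$ for all $k$. The second implies $\theta_k\ge\hat\theta_k/4\ge\bar\theta_k/4$ for $k\in S$. Also $b/n_r\le\Delta/t\le\bar\theta_k/16$. Applying (5) to batch $r$, we obtain
$$q_km_{r,k}\le7V\quad\text{for all }k,\qquad q_km_{r,k}\ge V/16\quad\text{for }k\in S.\tag{8}$$

Next, consider
$$v_1:=\Big(1-\sum_{k\in S}\hat\theta_k\Big)_+,\quad v_2:=\frac{m_{r-1}(S^c)}{n_{r-1}},\quad v_3:=\theta(S^c),\quad v_4:=\frac{m_r(S^c)}{n_r}.$$
We have $|v_1-v_2|\le|S|\Delta$. Together with (6) for $A=S$, this shows that $v_i\le2v_j+2\Delta(1+|S|)$ whenever $|i-j|=1$. Put $s_i:=1+|S|+v_i/\Delta$. Consecutive values $s_i$ are within a factor $3$ of each other, so $s=s_1$ and $s_4$ are within a factor $27$.

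Since $\bar\theta_k=4\Delta$ for $k\notin S$,
$$\bar D_r=\sum_{k\in S}q_km_{r,k}+\frac{Vv_4}{4\Delta}.$$
By (8), $V(s_4-1)/16\le\bar D_r\le7Vs_4$. We also have $\bar D_r\ge V$, because $q_k\ge V/n_r$. Hence $\bar D_r\ge Vs_4/17$. Since $\rho Vs=\omega_r\lambda$, the last condition in (7) follows.

Finally, Proposition 2 gives
$$\rho\,m_r(S^c)=\frac{\omega_rn_rv_4}{t^2s}\le\frac{27\,\omega_rn_r\Delta}{t^2}\le\frac{27(2t^3b+V)}{t^2}\le81V.\qquad∎$$

**Lemma 3.** *Outside a negligible event, every round is balanced and satisfies $\|\hat m_r-m_r\|_\infty\le C\sqrt{V\ell}$.*

*Proof.* Condition on the order and on the messages before round $r$. These determine whether round $r$ is balanced. If it is, Proposition 1 bounds each variance by $CV$. Bernstein's inequality then gives
$$\|\hat m_r-m_r\|_\infty\le C\sqrt{V\ell}=Ct\sqrt{\lambda\ell},$$
except with probability $Ke^{-5\ell}$. The right side is at most $b$ once $c_0\ge C^2$. The claim follows by induction on $r$, using Lemmas 1 and 2. ∎

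**Proof of Theorem 1.** On the event of Lemma 3,
$$\|\hat f-f\|_\infty\le CR\sqrt{V\ell}=4C\sqrt{c_0}\,\tau R^{3/2}\ell/\epsilon .$$
Outside this event, the error is at most $n$ because of the clipping. That case contributes at most $1$ to the mean squared error. ∎

### A.3 Proof of privacy

**Proof of Theorem 2.** Let $x$ and $x'$ differ only at user $i$, with $x_i=k$ and $x'_i=k'$. We give the analyzer additional information, chosen so that the likelihood ratio of the entire interaction has an explicit form. A subscript $r$ marks the parameters of round $r$.

*Step 1: The position of user $i$.* Flag each position of batch $r$ independently with probability $\beta_r:=V/n_r$. A user other than $i$ sends a decoy if their position is flagged. If it is not flagged and the user holds $h$, they send a decoy with probability $(q_{r,h}-\beta_r)/(1-\beta_r)$. By Proposition 2, this is a valid implementation of RDR. User $i$ ignores the flags and samples from (2).

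Let $J$ be the position of user $i$, and let $T$ consist of $J$ and all flagged positions. Let $W$ consist of $T$ and the identities of the users at the positions outside $T$. In model P, $W$ also includes the whole order. The law of $W$ does not depend on the data. Define
$$w_r:=\mathbb P(J\text{ is in batch }r\mid W).$$

In model A, write $\beta(j)$ for the flag probability of position $j$. For $j\in T_0$,
$$\mathbb P(T=T_0,J=j)=\frac1{n\beta(j)}\prod_{j'\in T_0}\beta(j')\prod_{j'\notin T_0}(1-\beta(j')).$$
Given $T$, the identities outside $T$ are independent of $J$. Let $T_r$ be the part of $T$ in batch $r$. Then
$$w_r=\frac{|T_r|\,n_r}{\sum_{j}|T_j|\,n_j}.$$
Each $|T_r|$ is within one of a binomial variable with mean $V\ge c_0\ell$. Outside a negligible event, all $|T_r|$ lie in $[V/2,2V]$, and then
$$w_r\le4\omega_r\quad\text{for all }r.\tag{9}$$
In model P, (9) always holds.

*Step 2: The likelihood ratio.* The *extended view* consists of $W$ and, for every round, the following two items:

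- the list of users at positions outside $T$ who responded honestly, together with their responses;
- the multiset of all remaining messages of the round, which we call the *pool*.

The actual view is a function of the extended view. The size $D_r$ of the pool is determined by $W$ and the first item. The pool consists of independent decoys, together with the message of user $i$ if $J$ is in batch $r$. Let $Z_{r,h}$ be the number of messages in the pool that contain $h$, and let $\mu_r:=\rho_rD_r$.

Let $P_k$ and $P_{k'}$ be the laws of the extended view under $x$ and $x'$. Let $P_\emptyset$ be its law when user $i$ always sends a decoy. This law is the same for both datasets. Under $P_\emptyset$, every position in $T$ produces a decoy, so the rest of the extended view is independent of $J$ given $W$.

Fix $h\in\{k,k'\}$, and condition on $W$ and on $J$ being in batch $r$. Write the probability of the rest of the extended view as a product of conditional probabilities, round by round. The factors under $P_h$ and $P_\emptyset$ agree, except for the factor of the pool in round $r$. There, one of $D_r$ independent draws from $\nu_r$ is replaced by a draw from $g_r(\cdot|h)$. This multiplies the probability of the multiset by
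$$\frac1{D_r}\sum_{y\in\text{pool}}\frac{g_r(y|h)}{\nu_r(y)}.$$
Using (2) and averaging over $J$, we obtain
$$L_h:=\frac{dP_h}{dP_\emptyset}=1+\sum_{r:\,w_r>0}w_r(1-q_{r,h})\,\frac{Z_{r,h}-\mu_r}{\mu_r}.\tag{10}$$

*Step 3: Concentration under $x$.* Given the order and the earlier messages, the number of decoys in round $r$ is a sum of independent Bernoulli variables with mean $\bar D_r\ge V$. All decoys are in the pool. Outside a negligible event, we therefore have $D_r\ge\bar D_r/2$ for all $r$. By Lemma 3 and (7), we may also assume that $\mu_r\ge c\,\omega_r\lambda$ for all $r$.

Condition further on which users send decoys in round $r$. Then $Z_{r,h}$ is within one of a $\mathrm{Binomial}(D_r,\rho_r)$ variable. Outside a negligible event,
$$|Z_{r,h}-\mu_r|\le C(\sqrt{\mu_r\ell}+\ell)\quad\text{for all }r\text{ and }h\in\{k,k'\}.$$
Substitute these bounds and (9) into (10). Since $\sum_rw_r=1$, the Cauchy–Schwarz inequality gives
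$$|L_h-1|\le C\sum_r\Big(\sqrt{\frac{w_r\ell}{\lambda}}+\frac\ell\lambda\Big)\le C\Big(\sqrt{\frac{R\ell}\lambda}+\frac{R\ell}\lambda\Big)\le\frac\epsilon3$$
when $c_0$ is large.

Thus, with $P_k$-probability at least $1-\delta$,
$$\frac{L_k}{L_{k'}}\le\frac{1+\epsilon/3}{1-\epsilon/3}\le e^\epsilon .$$
It follows that $P_k(F)\le e^\epsilon P_{k'}(F)+\delta$ for every event $F$. ∎

### A.4 Proofs for the lower bound

Fix a protocol as in Theorem 3, and relabel the categories as $0,1,\dots,K-1$. Let $e_k$ be the point mass at $k$, let $u$ be uniform on $\{1,\dots,K-1\}$, and put
$$p_v:=(1-v)e_0+vu .$$
We write $P_v$ and $E_v$ for probability and expectation when the data are i.i.d. from $p_v$. In particular, $P_0$ corresponds to the all-zero dataset. For i.i.d. data, in both models, the data of a new batch are i.i.d. and independent of the past.

The plan is as follows. As long as a mass $v$ of nonzero categories has not been ruled out, accuracy constrains the next randomizer. Under these constraints, the next round cannot detect a suitably smaller mass. After $R$ rounds, a mass of order $\tau/n$ is still undetected.

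#### A.4.1 Preliminary results

Let $\Lambda_r:=6n_r$ in model P and $\Lambda_r:=6n$ in model A. For $k\ge1$, define
$$B_{r,k}:=\{y:g_r(y|k)>\Lambda_r\,g_r(y|0)\},\qquad\sigma_r:=\frac1{K-1}\sum_{k\ge1}g_r(B_{r,k}|k).$$

**Lemma 4.** *For every $r$, $E_0[n_r\sigma_r]\le2n\delta\le2$.*

*Proof.* Fix $k$ and write $B=B_{r,k}$. Let $x'$ be the all-zero dataset with the entry of user $i$ changed to $k$. Let $I_i$ be the indicator that $i$ is in batch $r$, and put $h_i:=E_0[I_i\,g_r(B|k)]$. On $\{I_i=1\}$, user $i$ has not responded before round $r$. Hence, under $x'$, the probability that $i$ is in batch $r$ and sends a message in $B$ equals $h_i$.

In model P, let $F$ be the event that $I_i=1$ and some message of round $r$ lies in $B$. Then
$$P_0(F)\le E_0[I_i\,n_r\,g_r(B|0)]\le h_i/6 .$$

In model A, let $F$ be the event that some message of round $r$ lies in $B$. Under $P_0$ the order is independent of the view, so $h_i=E_0[(n_r/n)\,g_r(B|k)]$. Again,
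$$P_0(F)\le E_0[n_r\,g_r(B|0)]\le h_i/6 .$$

In both cases, $F$ is determined by the view and has probability at least $h_i$ under $x'$. Privacy gives $h_i\le e^\epsilon h_i/6+\delta$, so $h_i\le2\delta$. Sum over $i$ and average over $k$. ∎

**Lemma 5.** *If the data are i.i.d. from any distribution $p$, then for all $k$ and $r$,*
$$\mathbb E\Big[n_r\sum_y\min\Big\{p(k)g_r(y|k),\ \sum_{j\ne k}p(j)g_r(y|j)\Big\}\Big]\le2\mathcal E^2 .$$

*Proof.* Condition on the view and on the sender of every message. The data are then independent. A user in batch $r$ who sent $y$ holds $j$ with probability proportional to $p(j)g_r(y|j)$.

The mean squared error of $\hat f_k$ is at most $\mathcal E^2$. It is also at least the expected conditional variance of $f_k$, which is a sum over the users. Let $A(y)$ and $A'(y)$ be the two arguments of the minimum. Given the past, each user in batch $r$ contributes, on average,
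$$\sum_y\frac{A(y)A'(y)}{A(y)+A'(y)}\ge\frac12\sum_y\min\{A(y),A'(y)\}.\qquad∎$$

We now fix the scales. For $0\le r\le R$, let
$$\pi_r:=\frac{\tau^{3(R-r)+1}}{2n}\ \text{ in model P},\qquad\pi_r:=\frac{\tau^{3\cdot2^{R-r}-2}}{2n}\ \text{ in model A},\qquad\zeta_r:=\frac{\pi_r}\tau .$$
By (1),
$$\pi_0\le\tfrac12,\qquad n\pi_R=\tfrac\tau2,\qquad\tau^3\le\frac{\pi_{r-1}}{\pi_r}\le\tau K.\tag{11}$$
Also, the quantity
$$\Lambda_r^*:=\frac{3\pi_{r-1}}{(\tau\pi_r)^2}$$
equals $3/\zeta_r$ in model P and $6n$ in model A. Theorem 3 is trivial for $\tau<2$, so we assume $\tau\ge2$.

Within round $r$, write $\langle\phi\rangle:=\sum_yg_r(y|0)\phi(y)$. On the support of $g_r(\cdot|0)$, define
$$a_k(y):=\mathbb I(y\notin B_{r,k})\frac{g_r(y|k)}{g_r(y|0)},\qquad a:=\frac1{K-1}\sum_{k\ge1}a_k .$$
Then $a_k\le\Lambda_r$, $g_r(y|k)\ge a_k(y)g_r(y|0)$ and $\langle a\rangle=1-\sigma_r$. Put
$$\psi_r(a):=\min\Big\{\pi_{r-1},\frac1a\Big\}+\min\Big\{\zeta_{r-1},\frac{\pi_{r-1}a}{\Lambda_r}\Big\}\,\mathbb I\Big(a\ge\frac{4\Lambda_r}K\Big),\qquad\Psi_r:=n_r\langle a\,\psi_r(a)\rangle,\tag{12}$$
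with $\Psi_r:=0$ if $n_r=0$.

Let $\kappa:=(1000R)^{-2}$. We call round $r$ *regular* if
$$\Psi_r\le\kappa\tau^2\quad\text{and}\quad n_r\sigma_r\le\kappa\tau^2 .$$
This is determined by the view before round $r$. Let $G_r$ be the event that rounds $1,\dots,r$ are all regular, and let $G_0$ be the sure event.

#### A.4.2 Regular rounds reveal little

Let $H^2(P,Q):=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Let $g_rp$ denote the law of a message in round $r$ when the input has law $p$.

**Lemma 6.** *If round $r$ is regular, then $n_r\zeta_r\le13\kappa$, and*
$$n_rH^2(g_rp_0,g_rp_v)\le158\,\kappa\,v/\pi_r\qquad\text{for }0\le v\le\pi_r .$$

*Proof.* We may assume $n_r\ge1$. Let $z:=\max\{1,\Lambda_r/\Lambda_r^*\}$ and $\alpha:=12z/(\tau\pi_r)$. By (11),
$$4\Lambda_r/K\le\alpha,\qquad1/\alpha\le\pi_{r-1},\qquad\zeta_{r-1}\ge\tau^2\pi_r .$$
The two terms of (12) therefore give
$$\psi_r(a)\ge\frac1\alpha\ \ \text{for }a\le\alpha,\qquad\psi_r(a)\ge\tau^2\min\Big\{\pi_r,\frac{\pi_r^2a}{3z}\Big\}\ge\frac1\alpha\ \ \text{for }a>\alpha.\tag{13}$$
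Hence $n_r=n_r\langle a\rangle+n_r\sigma_r\le(\alpha+1)\kappa\tau^2$. Since $\tau\pi_r\le1$, this yields $n_r\zeta_r\le13z\kappa$.

In model A, $z=1$. In model P, $\Lambda_r/\Lambda_r^*=2n_r\zeta_r\le26z\kappa<z$, which again forces $z=1$. This proves the first claim.

With $z=1$, both cases of (13) imply
$$\min\{\pi_r,\pi_r^2a\}\le144\,\psi_r(a)/\tau^2 .\tag{14}$$
The law $g_rp_v$ is the sum of $(1-v+va)\,g_r(\cdot|0)$ and a nonnegative measure of mass $v\sigma_r$. Adding such a measure increases $H^2$ by at most its mass. Moreover, $(\sqrt{1-v+va}-1)^2$ is at most $v^2$ when $a\le1$, and at most $\min\{va,v^2a^2\}$ when $a>1$. Therefore,
$$H^2(g_rp_0,g_rp_v)\le v^2+\langle a\min\{v,v^2a\}\rangle+v\sigma_r .$$
For $v\le\pi_r$, regularity and (14) give
$$n_rH^2(g_rp_0,g_rp_v)\le\frac v{\pi_r}\big(n_r\pi_r^2+144\kappa+\kappa\tau^2\pi_r\big).$$
Finally, $n_r\pi_r^2=n_r\zeta_r\cdot\tau\pi_r\le13\kappa$ and $\tau^2\pi_r\le1$. ∎

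**Lemma 7.** *If $F\subseteq G_r$ is determined by the view up to the end of round $r$, then*
$$|P_{\pi_r}(F)-P_0(F)|\le18\sqrt\kappa .$$

*Proof.* Stop the protocol just before its first irregular round, or after round $r$ if that comes first. This does not change the probability of $F$.

Consider the Hellinger affinity $1-H^2/2$. It is multiplicative over independent messages, and shuffling does not decrease it. By Lemma 6, given any past, the affinity between the two laws of round $j\le r$ in the stopped protocol is at least $1-79\kappa\pi_r/\pi_j$. Summing out the rounds from the last to the first shows that the affinity between the stopped views is at least
$$\prod_{j\le r}\Big(1-79\kappa\frac{\pi_r}{\pi_j}\Big)\ge1-158\kappa .$$
Here we used $\sum_{j\le r}\pi_r/\pi_j\le2$, which follows from (11). The total variation distance is at most $H\le\sqrt{316\kappa}\le18\sqrt\kappa$. ∎

#### A.4.3 Accuracy forces regular rounds

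**Lemma 8.** *For $1\le r\le R$, we have $E_{\pi_{r-1}}[\mathbb I(G_{r-1})\Psi_r]\le20\,\mathcal E^2$.*

*Proof.* Write $\pi=\pi_{r-1}$ and $\zeta=\zeta_{r-1}$, both of which are at most $1/2$. Let $\psi'$ and $\psi''$ be the first and second terms of $\psi_r$ in (12).

First, apply Lemma 5 with $p=p_\pi$ and $k=0$. The minimum there is at least
$$g_r(y|0)\min\{1-\pi,\pi a\}\ge\tfrac12g_r(y|0)\,a\,\psi'(a).$$
Hence $E_\pi[n_r\langle a\psi'(a)\rangle]\le4\mathcal E^2$.

Next, fix $k\ge1$ and apply Lemma 5 with $p=(1-\zeta)p_\pi+\zeta e_k$. The first argument of the minimum is at least $\zeta a_k\,g_r(y|0)$. If $a\ge4\Lambda_r/K$, then $a_k/(K-1)\le a/2$, and the second argument is at least
$$(1-\zeta)\,\pi\Big(a-\frac{a_k}{K-1}\Big)g_r(y|0)\ge\frac{\pi a}4\,g_r(y|0).$$
Since $a_k\le\Lambda_r$, the minimum is at least $\frac14g_r(y|0)\,a_k\psi''(a)$. Thus, under $p$,
$$\mathbb E\big[n_r\langle a_k\psi''(a)\rangle\big]\le8\mathcal E^2 .$$

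It remains to pass from $p$ to $p_\pi$. On $G_{r-1}$, Lemma 6 shows that the number of users in the first $r-1$ rounds is at most
$$13\kappa\sum_{j=1}^{r-1}\frac1{\zeta_j}\le\frac{26\kappa}\zeta .$$
Each message is at least $1-\zeta$ times as likely under $p$ as under $p_\pi$. Given the seed, each outcome of the first $r-1$ rounds that belongs to $G_{r-1}$ is therefore at least $1-26\kappa\ge1/2$ times as likely. It follows that
$$E_\pi\big[\mathbb I(G_{r-1})\,n_r\langle a_k\psi''(a)\rangle\big]\le16\mathcal E^2 .$$
Average over $k$ and add the bound for $\psi'$. ∎

**Proof of Theorem 3.** Suppose, for a contradiction, that
$$\mathcal E^2+1<\kappa^{3/2}\tau^2=\frac{\tau^2}{10^9R^3}.$$
Then $\tau>10^4$ and $\mathcal E^2/\tau^2<10^{-9}$.

The event $G_{r-1}\cap\{\Psi_r>\kappa\tau^2\}$ is determined by the view up to the end of round $r-1$. By Lemma 7, followed by Markov's inequality with Lemmas 4 and 8,
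$$\begin{aligned}P_0(G_{r-1}\setminus G_r)&\le P_0(n_r\sigma_r>\kappa\tau^2)+P_{\pi_{r-1}}\big(G_{r-1}\cap\{\Psi_r>\kappa\tau^2\}\big)+18\sqrt\kappa\\&\le\frac{2+20\mathcal E^2}{\kappa\tau^2}+18\sqrt\kappa\le38\sqrt\kappa .\end{aligned}$$
Summing over $r$ gives $P_0(G_R)\ge0.962$.

Let $F:=G_R\cap\{n-\hat f_0\le\tau/8\}$. Under $P_0$ we have $f_0=n$, so
$$P_0(F)\ge0.962-64\mathcal E^2/\tau^2>0.9 .$$
Under $P_{\pi_R}$, the variable $n-f_0$ is binomial with mean $\tau/2$. By Chebyshev's inequality, it is below $\tau/4$ with probability at most $8/\tau$. Otherwise, $F$ requires $|\hat f_0-f_0|\ge\tau/8$. Hence
$$P_{\pi_R}(F)\le8/\tau+64\mathcal E^2/\tau^2<0.1 .$$
This contradicts Lemma 7, since $18\sqrt\kappa\le0.018$. ∎

**Proof of Corollary 1.** For $R\le\lceil\log_2n\rceil$, Assumption 1 holds for all large $n$, and part 1 follows from Theorems 1–3. For larger $R$, we have $\tau\le2$, and the protocol with $\lceil\log_2n\rceil$ rounds already has polylogarithmic error.

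For part 2, let $K=n^{\Theta(1)}$. By (1), $\tau$ is polylogarithmic in $n$ exactly when $R=\Omega(\log n/\log\log n)$ in model P, and exactly when $2^R=\Omega(\log n/\log\log n)$ in model A. ∎
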